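\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,mathtools,cite}

\DeclarePairedDelimiter{\norm}{\lVert}{\rVert}
\DeclarePairedDelimiter{\abs}{\lvert}{\rvert}
\DeclarePairedDelimiter{\ip}{\langle}{\rangle}
\DeclareMathOperator{\vect}{vec}
\def\P{{\mathcal P}}
\def\R{{\mathbb R}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}

\begin{document}
\title{On the Linear Convergence Rate of Iterative Hard Thresholding for Matrix Completion: A Proof Without Linearization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\markboth{Preprint, January~2027}{}
\maketitle

\begin{abstract}
Vu, Chunikhina, and Raich determined the local linear rate of iterative hard thresholding for matrix completion, with an explicit region of convergence and an explicit iteration count. Their proof draws on two separate papers, one bounding the error in linearizing the truncated singular value decomposition and one analyzing a quadratic difference equation. We give a short proof that needs neither. A single consequence of Mirsky's inequality, used at the solution and at the thresholded iterate, leads to a recursion that is linear in the reciprocal of the error. Solving it proves the theorem for every value of the constant allowed in the original statement, with an iteration count that is elementary and never larger. We also show that the rate is attained.
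\end{abstract}

\section{Introduction}

\IEEEPARstart{L}{ow-rank} matrix completion asks for a rank-$r$ matrix $\bm M\in\R^{n_1\times n_2}$ of which only the entries indexed by a set $\Omega$ are known. Cand\`es and Recht \cite{CR} proved that convex relaxation succeeds for incoherent matrices and sufficiently many random samples. A cheaper method is to alternate between truncating the singular value decomposition (SVD) and restoring the known entries. This form of iterative hard thresholding is called IHTSVD, and its local linear convergence was studied in \cite{CRN,LV}.

The main result of Vu, Chunikhina, and Raich \cite[Theorem~1]{VCR} makes this convergence fully quantitative. It gives the rate $\rho$, a ball around $\bm M$ in which the method converges, and the number of iterations that suffices for a prescribed accuracy. The proof has two substantial inputs. The first is a bound on the remainder in the first-order expansion of the truncated SVD \cite{TSVD}. After scaling, it shows that the errors obey
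\begin{align}\label{equ:quadratic}
 e_{k+1}\le\rho e_k+c_1e_k^2 .
\end{align}
The second is an analysis of (\ref{equ:quadratic}) by a chain of comparisons between sums and integrals \cite{VRclosed}.

This paper removes both inputs. We prove directly, with no expansion of the SVD, that
\begin{align}\label{equ:mixed}
 e_{k+1}\le\rho e_k+c_1e_ke_{k+1} .
\end{align}
Inside the ball this is stronger than (\ref{equ:quadratic}). It is also easier to solve, because it is linear in $1/e_k$ and $1/e_{k+1}$. The only result we quote is Mirsky's classical inequality for singular values. Moreover, the constant $c_1$ is specified in \cite{VCR} only as some number between $1+1/\sqrt2$ and $4(1+\sqrt2)$, and our argument works at the lower end of this interval.

\section{Preliminaries}

\subsection{Notations}
Matrices are real, and $\ip{\bm A,\bm B}=\operatorname{tr}(\bm A^\top\bm B)$. The Frobenius and spectral norms are $\norm{\cdot}_F$ and $\norm{\cdot}_2$. Singular values are ordered as $\sigma_1(\bm A)\ge\sigma_2(\bm A)\ge\cdots$. The symbols $\vect$ and $\otimes$ stand for column stacking and the Kronecker product.

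\subsection{Background}
Let $\bm M=\bm U_r\bm\Sigma_r\bm V_r^\top$ be a compact SVD, and put $\sigma_r=\sigma_r(\bm M)>0$, $\bm P_{\bm U_\perp}=\bm I-\bm U_r\bm U_r^\top$, and $\bm P_{\bm V_\perp}=\bm I-\bm V_r\bm V_r^\top$. The unobserved positions form the nonempty set $\bar\Omega$. The operators $\P_\Omega$ and $\P_{\bar\Omega}$ keep the entries in the indicated set and replace the others by zero. The operator $\P_r$ keeps the $r$ leading terms of an SVD, with ties broken arbitrarily. IHTSVD is the iteration
\begin{align}\label{equ:update}
 \bm X^{(k+1)}=\P_{\bar\Omega}\bigl(\P_r(\bm X^{(k)})\bigr)+\P_\Omega(\bm M),
\end{align}
or, with the two operations in the other order,
\begin{align}\label{equ:update2}
 \bm X^{(k+1)}=\P_r\bigl(\P_{\bar\Omega}(\bm X^{(k)})+\P_\Omega(\bm M)\bigr).
\end{align}
The statement in \cite{VCR} refers to both forms, so we treat both.

\begin{definition}
A matrix $\bm X$ is \textbf{consistent} if $\P_\Omega(\bm X)=\P_\Omega(\bm M)$. A matrix $\bm Z$ is \textbf{normal to} $\bm A$ if $\bm A^\top\bm Z=\bm 0$ and $\bm Z\bm A^\top=\bm 0$.
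\end{definition}
\noindent Thus any matrix $\bm P_{\bm U_\perp}\bm F\bm P_{\bm V_\perp}$ is normal to $\bm M$, and $\bm X-\P_r(\bm X)$ is normal to $\P_r(\bm X)$.

Let $\bm S_{\bar\Omega}$ consist of the columns of $\bm I_{n_1n_2}$ indexed by $\bar\Omega$, and define
\begin{gather*}
 \bm H=\bm S_{\bar\Omega}^\top(\bm P_{\bm V_\perp}\otimes\bm P_{\bm U_\perp})\bm S_{\bar\Omega},\\
 \lambda=\lambda_{\min}(\bm H)\in[0,1],\qquad \rho=1-\lambda .
\end{gather*}
If $\bm F$ is supported in $\bar\Omega$ and $\bm N=\bm P_{\bm U_\perp}\bm F\bm P_{\bm V_\perp}$, then $\norm{\bm N}_F^2$ is the quadratic form of $\bm H$ at $\bm S_{\bar\Omega}^\top\vect(\bm F)$. Hence
\begin{align}\label{equ:angle}
 \norm{\bm F-\bm N}_F^2=\norm{\bm F}_F^2-\norm{\bm N}_F^2\le\rho\norm{\bm F}_F^2 .
\end{align}

\subsection{Related Work}
Linearization also underlies the extension of \cite{VCR} to projected gradient descent \cite{VRpgd}, which again relies on \cite{VRclosed}. Recently, Huang \cite[Lemma~3.1]{Huang} bounded the linearization remainder by $3\norm{\bm\Delta}_2\norm{\bm\Delta}_F/(\sigma_r-\norm{\bm\Delta}_2)$ for perturbations with $\norm{\bm\Delta}_2<\sigma_r/2$. Locally this gives another route to (\ref{equ:quadratic}), with a constant above $3$, but that recursion must still be analyzed.

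Our proof is closer to the geometric theory of alternating projections. Lewis, Luke, and Malick \cite{LLM} use inner-product inequalities to gain a cosine factor at each projection, and Luke \cite{Luke} applies this theory to rank constraints. We borrow this plan, although their results do not supply the radius or the count needed here. Lemma~\ref{lem:normal} below refines a known inequality. Without its last term, it expresses the local concavity coefficient $1/(2\sigma_r)$ found by Barber and Ha \cite{BH}, a spectral-norm version of Federer's inequality for sets of positive reach \cite[Theorem~4.8]{Federer}. Passing to reciprocals is the standard way to solve a linear fractional recursion. What we add is the derivation of (\ref{equ:mixed}) with the constant $1+1/\sqrt2$. It starts from the following textbook fact.

\begin{proposition}[Mirsky \cite{Mirsky}]\label{prop:mirsky}
For all $\bm A,\bm B\in\R^{n_1\times n_2}$,
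\begin{align*}
 \sum_i\bigl(\sigma_i(\bm A)-\sigma_i(\bm B)\bigr)^2\le\norm{\bm A-\bm B}_F^2 .
\end{align*}
\end{proposition}

Section~\ref{sec:local} states the theorem and deduces it from two lemmas, which are proved in the appendix. Section~\ref{sec:tight}, on which the theorem does not depend, shows that the rate cannot be lowered.

\section{Local Convergence of IHTSVD}\label{sec:local}

\subsection{Main Result}
The following is Theorem~1 of \cite{VCR}, with the bound (\ref{equ:main}) added.

\begin{theorem}\label{theo:IHT}
Fix any $c_1\ge1+1/\sqrt2$. Let $\{\bm X^{(k)}\}_{k=0}^\infty$ follow (\ref{equ:update}) or (\ref{equ:update2}), write $e_k=\norm{\bm X^{(k)}-\bm M}_F$, and assume
\begin{align*}
 e_0<\frac{\lambda}{c_1}\sigma_r .
\end{align*}
Then $e_k$ converges to zero at the linear rate $\rho$. Namely, with $\tau=c_1e_0/(\lambda\sigma_r)$,
\begin{align}\label{equ:main}
 e_k\le\frac{\rho^{k-1}}{1-\tau}\,e_0\qquad\text{for all }k\ge1 .
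\end{align}
In particular, if $\rho>0$ and $\epsilon>0$, then $e_k\le\epsilon e_0$ whenever
\begin{align}\label{equ:K}
 k\ge K(\epsilon)=\frac{\log(1/\epsilon)}{\log(1/\rho)}+c,
\end{align}
where, for $\beta=\rho+\tau(1-\rho)$ and $E_1(x)=\int_x^\infty z^{-1}\exp(-z)\,dz$,
\begin{align}
 c=\frac{1}{\rho\log(1/\rho)}\biggl(&E_1\Bigl(\log\frac1\beta\Bigr)-E_1\Bigl(\log\frac1\rho\Bigr)\notag\\
 &+\frac12\log\frac{\log(1/\rho)}{\log(1/\beta)}\biggr)+1 .\label{equ:c}
\end{align}
\end{theorem}

\begin{remark}
The proof shows that $c$ may be lowered to $1+\log(1-\tau)/\log\rho$. The numerator $\log(1/\rho)$ in the second line of (\ref{equ:c}) is misprinted as $\log(1\rho/\rho)$ in \cite{VCR}, and the term containing it has a different positive weight in \cite{VRclosed}. We use only that this term is nonnegative, so either weight is covered.
\end{remark}

\begin{remark}
The initial point need not be consistent. When $\rho=0$, the constant $c$ is undefined, and (\ref{equ:main}), read with $0^0=1$, says that $\bm X^{(k)}=\bm M$ for $k\ge2$.
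\end{remark}

\subsection{Proof of Theorem~\ref{theo:IHT}}
Dividing $\bm M$ and all iterates by $\sigma_r$ changes neither $\bm H$ nor $\tau$, so we assume $\sigma_r=1$ from now on. The first lemma says that the difference of two rank-$r$ matrices is nearly orthogonal to the normal directions at either one.

\begin{lemma}\label{lem:normal}
Let $\bm A$ and $\bm B$ have rank $r$, and let $\bm Z$ be normal to $\bm A$ with $\norm{\bm Z}_2\le t\,\sigma_r(\bm A)$. Then
\begin{align*}
 2\ip{\bm Z,\bm B-\bm A}\le t\Bigl(\norm{\bm B-\bm A}_F^2-\bigl(\sigma_r(\bm A)-\sigma_r(\bm B)\bigr)^2\Bigr).
\end{align*}
\end{lemma}

\noindent Using it once with $\bm A=\bm M$ and once with $\bm A=\P_r(\bm X)$ controls a full iteration.

\begin{lemma}\label{lem:step}
Suppose $e=\norm{\bm X-\bm M}_F<\lambda/c_1$. Put $\bm D=\P_r(\bm X)-\bm M$, $d=\norm{\bm D}_F$, and $f=\norm{\P_{\bar\Omega}(\bm D)}_F$. Then $f\le e$ and $(1-c_1e)d\le e$. If $\bm X$ is consistent, then also
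\begin{align}\label{equ:step}
 (1-c_1e)f\le\rho e .
\end{align}
\end{lemma}

Consider the increasing function $\phi(x)=x/(1-c_1x/\lambda)$ on $[0,\lambda/c_1)$. Clearing denominators and using $1-\rho=\lambda$ shows that (\ref{equ:step}) is equivalent to
\begin{align}\label{equ:phi}
 \phi(f)\le\rho\,\phi(e).
\end{align}
Under (\ref{equ:update}), the choice $\bm X=\bm X^{(k)}$ gives $f=e_{k+1}$. Thus the errors never increase, and the lemma applies at every step. All iterates from $\bm X^{(1)}$ on are consistent, so
\begin{align*}
 e_k\le\phi(e_k)\le\rho^{k-1}\phi(e_1)\le\rho^{k-1}\phi(e_0),
\end{align*}
which is (\ref{equ:main}). Under (\ref{equ:update2}), the matrices $\P_{\bar\Omega}(\bm X^{(k)})+\P_\Omega(\bm M)$ are all consistent and follow (\ref{equ:update}). Their errors $\tilde e_k$ satisfy $\tilde e_0\le e_0$. The bound on $d$ and $\lambda\le1$ give $e_{k+1}\le\phi(\tilde e_k)\le\rho^k\phi(e_0)$, which is (\ref{equ:main}) again.

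Now let $\rho>0$, so that (\ref{equ:main}) trivially holds for $k=0$ too. On $[\rho,\beta]\subset(0,1)$ we have $\log(1/u)\le(1-u)/u\le(1-u)/\rho$. The substitution $z=\log(1/u)$ turns the difference of the exponential integrals in (\ref{equ:c}) into
\begin{align*}
 \int_\rho^\beta\frac{du}{\log(1/u)}\ge\int_\rho^\beta\frac{\rho\,du}{1-u}=\rho\log\frac1{1-\tau}.
\end{align*}
The other term in the parentheses is nonnegative, so $c\ge1+\log(1-\tau)/\log\rho$. Hence (\ref{equ:K}) implies $\rho^{k-1}\le\epsilon(1-\tau)$, and (\ref{equ:main}) yields $e_k\le\epsilon e_0$. \hfill$\square$

\section{Exactness of the Rate}\label{sec:tight}

The argument in \cite{VCR} bounds the error from above, and particular trajectories may converge faster. The same two lemmas show that $\rho$ is exact in the worst case. We keep the normalization $\sigma_r=1$.

\begin{proposition}\label{prop:tight}
Assume $0<\rho<1$. Let $\bm G$ be supported in $\bar\Omega$, with $\bm S_{\bar\Omega}^\top\vect(\bm G)$ a unit eigenvector of $\bm H$ for $\lambda$. Start (\ref{equ:update}) at $\bm M+\delta\bm G$, where $0<\delta\le\rho\lambda/48$. Then $\rho^k\delta/2\le e_k\le2\rho^k\delta$ for all $k\ge0$.
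\end{proposition}

\begin{proof}
Take $c_1=2$, so that $\tau\le1/2$. Every iterate is consistent, and (\ref{equ:phi}) gives the upper bound.

Put $x_k=\ip{\bm G,\bm X^{(k)}-\bm M}$, $\bm N=\bm P_{\bm U_\perp}\bm G\bm P_{\bm V_\perp}$, and
\begin{align*}
 \bm T=\bm G-\bm N=\bm U_r\bm U_r^\top\bm G+\bm P_{\bm U_\perp}\bm G\bm V_r\bm V_r^\top .
\end{align*}
For fixed $k$, let $\bm D=\P_r(\bm X^{(k)})-\bm M$ and $\bm W=\bm X^{(k)}-\P_r(\bm X^{(k)})$. Since $\P_{\bar\Omega}(\bm T)=\rho\bm G$,
\begin{align*}
 x_{k+1}=\ip{\bm G,\bm D}=\rho x_k-\ip{\bm T,\bm W}+\ip{\bm N,\bm D}.
\end{align*}
We have $\norm{\bm D}_F\le2e_k$ by Lemma~\ref{lem:step} and $\norm{\bm W}_F\le e_k$ by Proposition~\ref{prop:mirsky}. Lemma~\ref{lem:normal} with $\bm Z=\pm\bm N$ and $t=1$ gives $\abs{\ip{\bm N,\bm D}}\le2e_k^2$. As $\sigma_r=1$ and $\bm W$ is normal to $\bm M+\bm D$,
\begin{align*}
 \abs{\ip{\bm T,\bm W}}&\le\norm{\bm U_r^\top\bm W}_F+\norm{\bm W\bm V_r}_F\\
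 &\le\norm{\bm M^\top\bm W}_F+\norm{\bm W\bm M^\top}_F\\
 &=\norm{\bm D^\top\bm W}_F+\norm{\bm W\bm D^\top}_F\le4e_k^2 .
\end{align*}
Therefore $x_{k+1}\ge\rho x_k-24\rho^{2k}\delta^2$. Dividing by $\rho^{k+1}$ and summing gives $\rho^{-k}x_k\ge\delta-24\delta^2/(\rho\lambda)\ge\delta/2$. Finally, $e_k\ge x_k$.
\end{proof}

\section{Conclusions and Future Work}

The rate, the region of convergence, and the iteration count of IHTSVD all follow from one inner-product inequality and one exactly solvable recursion. The sampling pattern enters the proof of Theorem~\ref{theo:IHT} only through (\ref{equ:angle}) and the fact that $\P_{\bar\Omega}$ is an orthogonal projection. The proof therefore applies to any affine constraint through $\bm M$ whose directions satisfy (\ref{equ:angle}) with $\rho<1$. We have not addressed the large-scale limit of $\rho$ conjectured in \cite{VCR}, nor whether a recursion like (\ref{equ:mixed}) holds for the other step sizes considered in \cite{VRpgd}.

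\appendix[Proofs of the Lemmas]

\subsection{Proof of Lemma~\ref{lem:normal}}
If $t=0$, then $\bm Z=\bm 0$. Otherwise, replacing $\bm Z$ by $\bm Z/t$, we may take $t=1$. The matrices $\bm A$ and $\bm Z$ have orthogonal column spaces and orthogonal row spaces, so their compact SVDs combine into one for $\bm A+\bm Z$. Since $\norm{\bm Z}_2\le\sigma_r(\bm A)$, the first $r$ singular values of $\bm A+\bm Z$ are those of $\bm A$, and the squares of the others sum to $\norm{\bm Z}_F^2$. As $\sigma_i(\bm B)=0$ for $i>r$, the terms $i\ge r$ in Proposition~\ref{prop:mirsky} give
\begin{align*}
 \bigl(\sigma_r(\bm A)-\sigma_r(\bm B)\bigr)^2+\norm{\bm Z}_F^2\le\norm{\bm Z-(\bm B-\bm A)}_F^2 .
\end{align*}
Expanding the right side proves the lemma. \hfill$\square$

\subsection{Proof of Lemma~\ref{lem:step}}
Note that $e<1/c_1<1/\sqrt2$. Let $\bm Y=\P_r(\bm X)$ and $\alpha=\sigma_r(\bm X)=\sigma_r(\bm Y)$. By Proposition~\ref{prop:mirsky}, $\alpha\ge1-e>0$, so $\bm Y$ has rank $r$.

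\vspace{3pt}
\noindent\textbf{The inequality at $\bm M$.}
Let $\bm F=\P_{\bar\Omega}(\bm D)$ and $\bm N=\bm P_{\bm U_\perp}\bm F\bm P_{\bm V_\perp}$. Since $\norm{\bm N}_2\le f$, Lemma~\ref{lem:normal} with $(\bm A,\bm B,\bm Z)=(\bm M,\bm Y,\bm N)$ gives $2\ip{\bm N,\bm D}\le fd^2$. Together with (\ref{equ:angle}), this yields
\begin{align*}
 2f^2=2\ip{\bm F,\bm D}\le2\sqrt\rho\,fd+fd^2\le f^2+\rho d^2+fd^2 ,
\end{align*}
that is,
\begin{align}\label{equ:A}
 f^2\le(\rho+f)\,d^2 .
\end{align}

\noindent\textbf{The inequality at $\bm Y$.}
Let $\bm W=\bm X-\bm Y$ and $t=\norm{\bm W}_2/\alpha\in[0,1]$. Lemma~\ref{lem:normal} with $(\bm A,\bm B,\bm Z)=(\bm Y,\bm M,\bm W)$ gives
\begin{align}\label{equ:WD}
 2\ip{\bm W,\bm D}\ge-td^2+t(1-\alpha)^2 .
\end{align}
Now $\bm X-\bm M=\bm D+\bm W$ and $\norm{\bm W}_F\ge t\alpha$. Using $t\ge t^2$ and $(1-\alpha)^2+\alpha^2\ge1/2$, we obtain
\begin{align}
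 e^2&\ge(1-t)d^2+t(1-\alpha)^2+t^2\alpha^2\notag\\
 &\ge(1-t)d^2+t^2/2 .\label{equ:t}
\end{align}
In particular $t\le\sqrt2\,e<1$, so (\ref{equ:WD}) implies
\begin{align}\label{equ:B}
 (1-e/\sqrt2)\,d^2\le d^2+\ip{\bm W,\bm D}=\ip{\bm X-\bm M,\bm D}.
\end{align}
The right side is at most $ed$, which proves $(1-c_1e)d\le e$.

\vspace{3pt}
\noindent\textbf{Consistent $\bm X$.}
Here $\ip{\bm X-\bm M,\bm D}=\ip{\bm X-\bm M,\bm F}$, so (\ref{equ:B}) gives
\begin{align}\label{equ:C}
 (1-e/\sqrt2)\,d^2\le ef .
\end{align}
Combining (\ref{equ:A}) and (\ref{equ:C}), we get $(1-e/\sqrt2)f^2\le(\rho+f)ef$. If $f>0$, cancelling $f$ and using $c_1\ge1+1/\sqrt2$ proves (\ref{equ:step}). If $f=0$, then (\ref{equ:step}) is trivial.

\vspace{3pt}
\noindent\textbf{Arbitrary $\bm X$.}
It remains to show $f\le e$. By (\ref{equ:t}) and $2e^2<1$,
\begin{align*}
 (1-t)(1-e^2)d^2&\le(1-e^2)(e^2-t^2/2)\\
 &=(1-t)e^2-\bigl(e^2-\tfrac t2\bigr)^2-(1-2e^2)\tfrac{t^2}4\\
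 &\le(1-t)e^2 .
\end{align*}
Hence $(1-e/\sqrt2)d^2\le(1-e^2)d^2\le e^2$. If $f>e$, then (\ref{equ:C}) holds again, and (\ref{equ:step}) follows as before. But $1-c_1e>\rho$, so (\ref{equ:step}) contradicts $f>e$. \hfill$\square$

\begin{thebibliography}{99}

\bibitem{CR}
E.~J. Cand\`es and B.~Recht, ``Exact matrix completion via convex optimization,'' \emph{Found. Comput. Math.}, vol.~9, pp.~717--772, 2009.

\bibitem{CRN}
E.~Chunikhina, R.~Raich, and T.~Nguyen, ``Performance analysis for matrix completion via iterative hard-thresholded SVD,'' in \emph{Proc. IEEE Workshop on Statistical Signal Processing}, 2014.

\bibitem{LV}
M.~J. Lai and A.~Varghese, ``On convergence of the alternating projection method for matrix completion and sparse recovery problems,'' arXiv:1711.02151, 2017.

\bibitem{VCR}
T.~Vu, E.~Chunikhina, and R.~Raich, ``On asymptotic linear convergence rate of iterative hard thresholding for matrix completion,'' arXiv:2112.14733, 2021.

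\bibitem{TSVD}
T.~Vu, E.~Chunikhina, and R.~Raich, ``Perturbation expansions and error bounds for the truncated singular value decomposition,'' arXiv:2009.07542, 2020.

\bibitem{VRclosed}
T.~Vu and R.~Raich, ``A closed-form bound on the asymptotic linear convergence of iterative methods via fixed point analysis,'' arXiv:2112.10598, 2021.

\bibitem{VRpgd}
T.~Vu and R.~Raich, ``On asymptotic linear convergence of projected gradient descent for constrained least squares,'' arXiv:2112.11760, 2021.

\bibitem{Huang}
L.~Huang, ``Revisiting CUR perturbation analysis: A local tangent-space expansion,'' arXiv:2605.13437, 2026.

\bibitem{LLM}
A.~S. Lewis, D.~R. Luke, and J.~Malick, ``Local convergence for alternating and averaged nonconvex projections,'' arXiv:0709.0109, 2007.

\bibitem{Luke}
D.~R. Luke, ``Prox-regularity of rank constraint sets and implications for algorithms,'' arXiv:1112.0526, 2011.

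\bibitem{BH}
R.~F. Barber and W.~Ha, ``Gradient descent with nonconvex constraints: Local concavity determines convergence,'' arXiv:1703.07755, 2017.

\bibitem{Federer}
H.~Federer, ``Curvature measures,'' \emph{Trans. Amer. Math. Soc.}, vol.~93, pp.~418--491, 1959.

\bibitem{Mirsky}
L.~Mirsky, ``Symmetric gauge functions and unitarily invariant norms,'' \emph{Quart. J. Math.}, vol.~11, pp.~50--59, 1960.

\end{thebibliography}
\end{document}
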